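# The Minimax Regret of Quantum Heavy-tailed Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $d$-dimensional stochastic linear bandits with a quantum reward oracle, where rewards have only a bounded $(1+v)$-th moment. For $v\in[1/3,1]$, Wu, Guan, Aggarwal and Wang proved regret $\tilde O(d^2T^{\frac{1-v}{1+v}})$. Later work narrowed the dependence on $d$ but left a gap of $\sqrt d$ for every $v<1$. We close this gap throughout $[1/3,1]$: for $T\ge d^{5/2}$, the minimax regret is
$$\tilde\Theta\Big(d^{\kappa(v)}T^{\frac{1-v}{1+v}}\Big),\qquad \kappa(v)=\frac{\min\{1+5v,\ 7v\}}{2(1+v)}.$$
The exponent changes form at $v=1/2$. Our upper bound improves the best known exponent for every $v<1/2$, and our lower bound improves it for every $v<1$. The algorithm collects weak phases from many actions in one quantum register and searches for a design on which the truncation bias cancels.

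## 1 Introduction

In a stochastic linear bandit (SLB), a learner repeatedly chooses a vector whose expected reward is an unknown linear function of that vector. In the quantum version [Wan et al., 2023], each round gives one call to a unitary encoding the reward distribution of the chosen action. For bounded rewards, this makes the regret polylogarithmic in the horizon $T$.

Wu et al. [2023] extended the model to rewards with a bounded $(1+v)$-th moment. They obtained regret of order $T^{\frac{1-v}{1+v}}$ for both multi-armed and linear bandits. Wu et al. [2026] settled the multi-armed problem up to logarithms. For linear bandits they proved the bounds in Table 1 and left the optimal power of $d$ open. That power is known at $v=1$, where it equals $3/2$ [Liu et al., 2026b].

The difficulty for $v<1$ is bias. Heavy-tailed rewards are truncated before estimation, and regression can magnify the resulting bias by $\sqrt d$. The best known algorithm compensates by estimating each mean $\sqrt d$ times more accurately than the target accuracy. This leads to the question:

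*When is this extra accuracy necessary, and what is the optimal dependence on the dimension?*

Our results are as follows.

- We give an estimator for weighted sums of truncated means of many actions. It can use fewer queries per action than estimating any one of those means would require (Theorem 1).
- For $v\in[1/3,1]$ we give an algorithm with dimension exponent $\kappa(v)$. At $v=1/3$ this is $7/8$, compared with $2$ in [Wu et al., 2023] and $1$ in [Wu et al., 2026]. In the same range we also obtain the optimal rate for polynomially many actions (Theorem 2).
- We prove a lower bound with exponent $\kappa(v)$ for all $v\in(0,1]$. It applies to adaptive learners with unrestricted quantum memory (Theorem 3).

For $v<1/3$ we improve both bounds, but they do not meet. All proofs are in the appendices.

| Reference | Bound | Range of $v$ | Exponent of $d$ |
|---|---|---|---|
| Wu et al. [2023] | upper | $[1/3,1]$ | $2$ |
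| Wu et al. [2026] | upper | $(0,1]$ | $\frac{1+5v}{2(1+v)}$ |
| Wu et al. [2026] | lower | $(0,1]$ | $\frac{2v}{1+v}$ |
| Liu et al. [2026b] | lower | $v=1$ | $3/2$ |
| **Theorem 2** | upper | $[1/3,1]$ | $\kappa(v)$ |
| **Theorem 2** | upper | $(0,1/3)$ | $\frac{1+5v}{2(1+v)}-\frac{v^2}{(1+v)(1+2v)}$ |
| **Theorem 3** | lower | $(0,1]$ | $\kappa(v)$ |

*Table 1: The power of $d$ multiplying $T^{\frac{1-v}{1+v}}$ for general action sets.*

## 2 Related Work

**Quantum Mean Estimation.** We slice rewards dyadically, as do Montanaro [2015] and Wu et al. [2023]. Converting probabilities to phases and reading a vector by a Fourier transform come from Gilyén et al. [2019a] and Jordan [2005]. Cornelissen et al. [2022] combined these tools with amplitude amplification for multivariate means. We use them with phases much smaller than one, accumulated over classically chosen oracles.

**Quantum Bandits.** Determinant doubling appears in [Wan et al., 2023], and design-based elimination in [Liu et al., 2026a; Wu et al., 2026]. Liu et al. [2026b] prove their lower bound through the posterior Fisher information of an enlarged record. We also study a posterior gradient, but in a norm adapted to the chosen actions. Lemma 5 is a second-order form of the hybrid argument [Bennett et al., 1997], whose stopped first-order form is used by Wu et al. [2026].

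**Classical Bandits and Other Tools.** Classical heavy-tailed bandits are studied in [Bubeck et al., 2013; Shao et al., 2018; Tajdini et al., 2025]. Lattimore et al. [2020] analyze the $\sqrt d$ magnification of bias. We use multilevel Monte Carlo [Giles, 2008]. Our bias removal combines random Gaussian search [Nesterov and Spokoiny, 2017] with a shrinking Gaussian, as in stochastic localization [Eldan, 2013]. Isolating the linear part of a function by combining noise operators is an idea from Pisier's work on $K$-convexity [Pisier, 1989].

## 3 Preliminaries

### 3.1 Bandits with Heavy-tailed Rewards

The learner knows a compact set $\mathcal A\subset\mathbb R^d$, with $d\ge2$, and the numbers $T,v,u$. Action $x$ has a finitely supported reward $X_x$ satisfying
$$\mathbb EX_x=\langle x,\theta^*\rangle,\qquad \mathbb E|X_x|^{1+v}\le u .$$
The regret is $\mathcal R_T=\mathbb E\sum_{t\le T}\max_{x\in\mathcal A}\langle x-x_t,\theta^*\rangle$. We take $u=1$. For general $u$, rescaling multiplies all regret bounds by $u^{1/(1+v)}$.

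**Quantum Reward Oracle.** Action $x$ is accessed through a unitary
$$\mathcal O_x:|0\rangle\mapsto\sum_\omega\sqrt{P_x(\omega)}\,|\omega\rangle|X_x(\omega)\rangle .$$
In round $t$ the learner chooses $x_t$ classically and applies $\mathcal O_{x_t}$ or its inverse at most once. Between rounds it may keep, process and measure a quantum memory. We count queries and place no limit on computation.

### 3.2 Notation

Put
$$p=1+v,\qquad q=\frac{1+v}{v},\qquad \gamma=\min\Big\{1+\frac q4,\ \frac74\Big\}.$$
Then $\kappa(v)=2\gamma/q$ and $\frac{1-v}{1+v}=1-\frac2q$. The values $v=1,\frac12,\frac13$ correspond to $q=2,3,4$.

For $b\in(0,1]$, define the truncated mean $\mu_b(x)=\mathbb E[X_x\mathbf 1\{|X_x|\le b^{1-q}\}]$. Since $(p-1)(q-1)=1$, we have $|\mu_b(x)-\langle x,\theta^*\rangle|\le b$.

Throughout, $\xi$ is a standard Gaussian vector. For a finite set $A$ and $y$ in its span, let
$$\|y\|_A=\min\Big\{\|\alpha\|_1:\sum_{x\in A}\alpha_xx=y\Big\}.$$
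For a positive definite matrix $V$, let $\|y\|_V^2=y^\top Vy$. Constants $c,C$ may depend on $v$, and $\tilde O$ hides powers of $\log(2dT)$. "With high probability" (whp) means with failure probability at most $(2dT)^{-C}$, for any prescribed $C$. In our applications, the accuracy parameters, their reciprocals and the number of subroutine calls are polynomial in $dT$.

## 4 Quantum Estimator for Sums of Heavy-tailed Means

Algorithm 1 estimates a weighted sum without measuring its individual terms.

> **Algorithm 1: Coherent Sum Estimator**
> 1. Prepare a register $z\in\mathbb R^n$ with wave function proportional to $e^{-\sigma^2\|z\|^2}$.
> 2. For $i=1,\dots,N$, use $\mathcal O_{x_i}$ to apply approximately the phase $\exp(\mathrm i\langle z,h_i\rangle\mu_b(x_i))$.
> 3. Measure in the Fourier basis.

**Theorem 1 (Sum estimation).** Let $x_1,\dots,x_N\in\mathcal A$, $h_1,\dots,h_N\in\mathbb R^n$, $b,\tau\in(0,1]$ and $\sigma>0$, with $b\|h_i\|\le\tau\sigma$ for all $i$. Algorithm 1 can be implemented with
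$$(1+\sqrt\tau\,b^{-q/2})\operatorname{polylog}(2N/(b\delta))$$
queries for each $i$, so that its output is within total variation distance $\delta$ of $\mathcal N(\sum_ih_i\mu_b(x_i),\sigma^2I)$.

**Remark 1.** An average of $N$ truncated means can therefore be estimated to accuracy $b/\sqrt N$ with $\tilde O(N+N^{3/4}b^{-q/2})$ queries. The power $3/4$ is the source of the $7/4$ in $\gamma$.

At most $T$ calls occur within the horizon. We take $\delta=(2dT)^{-3}$ and treat the outputs as exactly Gaussian, which changes the regret by $O(1)$.

Lemmas 1–4 concern one phase of an elimination algorithm. In a phase we know a compact set $B\subseteq\mathcal A$, a vector $\theta_0$ and a number $\Delta\in[1/T,1]$ such that $\theta:=\theta^*-\theta_0$ satisfies
$$|\langle x,\theta\rangle|\le\Delta\quad\text{for all }x\in B. \tag{1}$$
Only actions in $B$ are queried. Write $f_b(x)=\mu_b(x)-\langle x,\theta_0\rangle$, so that $|f_b(x)-\langle x,\theta\rangle|\le b$.

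Subsampling extends Theorem 1 to arbitrarily long sums.

**Lemma 1.** Let $q\ge3$, $b\le\Delta$ and $\sigma>0$. Suppose finitely many $x_i\in B$, $h_i\in\mathbb R^n$ and positive weights $\omega_i\ge\|h_i\|$ satisfy
$$\sum_i\omega_i\le n\Lambda,\qquad \sum_i h_ih_i^\top/\omega_i\preceq\Lambda I .$$
With $\tilde O\big(n(\Lambda\Delta/\sigma)^2+n(1+\Lambda b/\sigma)^{3/2}b^{-q/2}\big)$ queries, one can output $\sum_ih_if_b(x_i)+Z$, where
$$\mathbb E\max_{a\in U}|\langle a,Z\rangle|\le\sigma\sqrt{\log(2|U|)}$$
for every fixed finite subset $U$ of the unit ball. For $n=1$, one may take $\Lambda=\sum_i|h_i|$.

## 5 Quantum Stochastic Linear Bandits with Heavy-tailed Rewards

Each phase halves the error in (1). The first lemma suffices for this when $v\ge1/2$, or when there are few actions.

**Lemma 2.** Let $A\subseteq B$ with $\log|A|\le k$, where $k\ge1$. Whp, all values $\langle x,\theta\rangle$, $x\in A$, can be estimated within $\Delta/16$. The number of queries is $\tilde O(dk^{q/4}\Delta^{-q/2})$ if $q\le4$, and $\tilde O(kd^{q/4}\Delta^{-q/2})$ if $q>4$.

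A large action set offers many ways to express a vector as a combination of actions. The next lemma finds an expression whose truncation bias cancels, up to a known correction. It does so by climbing a smoothed and penalized version of the bias. That function is bounded above, so its gradient must become small.

**Lemma 3 (Bias removal).** Let $q\ge3$, $b\le\Delta$ and $\eta>0$. Let $A\subseteq B$ be finite, and let $Y:\mathbb R^n\to\operatorname{span}A$ be linear with $\mathbb E\|Y\xi\|_A^2\le\ell^2$. Put $\Gamma=b\ell/\eta$. Whp, using
$$\tilde O\big(\Gamma^{\max\{7/2,\,3q/4\}}b^{-q/2}+\Gamma^4\Delta^2/b^2\big)$$
queries, one can find vectors $h_\circ$ and $(h_x)_{x\in A}$ in $\mathbb R^n$ such that
$$\Big\|h_\circ+\sum_{x\in A}h_xf_b(x)-Y^\top\theta\Big\|\le\eta,\qquad \sum_{x\in A}\|h_x\|\le C\ell\sqrt{\log(2|A|)} .$$

Applying Lemma 3 to suitable subspaces reduces estimation on $A$ to estimation on a much smaller set.

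**Lemma 4 (Halving).** Let $q\ge3$, $\beta\in(0,1]$, $1\le k\le2d$ and $1/\operatorname{polylog}(2d)\le\varepsilon_0<1$. Let $A\subseteq B$ with $\log|A|\le k$. One can find a set $A'\subseteq A$ with $\log|A'|\le k/2$, a map $\pi:A\to A'$ and a vector $\hat\theta$ such that, with probability at least $1-\varepsilon_0$,
$$\max_{x\in A}|\langle x-\pi(x),\hat\theta-\theta\rangle|\le\varepsilon_0\Delta .$$
Whp the number of queries is
$$\tilde O\Big(\Big[d(1+\beta\sqrt k)^{3/2}+\Big(\frac{\beta^2d^2}{k}\Big)^{\max\{7/4,\,3q/8\}}\Big](\beta\Delta)^{-q/2}+dk+\frac{\beta^2d^4}{k^2}\Big). \tag{2}$$

Algorithm 2 uses the following parameters.

| Range | $k_*$ | $\beta$ | $Q$ |
|---|---|---|---|
| $q\le3$ | $2d$ | unused | $d^{1+q/4}$ |
| $3<q\le4$ | $d^{3/4}$ | $(k/(2d))^{3/2}$ | $d^{7/4}$ |
| $q>4$, with $a=\frac1{q+1}$ | $d^{1-a}$ | $d^{a-1/2}$ | $d^{1+q/4-a/2}$ |

> **Algorithm 2: Heavy-QElim**
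>
> Start with $B=\mathcal A$, $\theta_0=0$ and $\Delta=1$. While $\Delta>(Q/T)^{2/q}$ and rounds remain:
> 1. Take a $\frac12$-net $A_0\subseteq B$ of size at most $5^d$, in the norm with unit ball $\operatorname{conv}(\pm B)$.
> 2. Starting from $A_0$ and $k=2d$, apply Lemma 4 and halve $k$ while $k>k_*$. Apply Lemma 2 to the last set. For each $x\in A_0$, add the estimates along its chain of images to estimate $\langle x,\theta\rangle$.
> 3. Repeat Step 2 independently $O(\log(2dT))$ times, and let $\hat f$ be the pointwise median.
> 4. Add to $\theta_0$ a vector $\hat\theta$ minimizing $\max_{x\in A_0}|\langle x,\hat\theta\rangle-\hat f(x)|$.
> 5. Keep those $x\in B$ with $\langle x,\theta_0\rangle\ge\max_{y\in B}\langle y,\theta_0\rangle-\Delta$. Then halve $\Delta$.
>
> Play any action of $B$ in the remaining rounds.

**Theorem 2 (Regret bound).** For every compact action set, Algorithm 2 satisfies
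$$\mathcal R_T=\begin{cases}\tilde O\big(d^{\frac{1+5v}{2(1+v)}}T^{\frac{1-v}{1+v}}\big),&\frac12\le v\le1,\\[2pt] \tilde O\big(d^{\frac{7v}{2(1+v)}}T^{\frac{1-v}{1+v}}+d^2\big),&\frac13\le v<\frac12,\\[2pt] \tilde O\big(d^{\frac{1+5v}{2(1+v)}-\frac{v^2}{(1+v)(1+2v)}}T^{\frac{1-v}{1+v}}+d^2\big),&0<v<\frac13.\end{cases}$$
If $\mathcal A$ is finite and $v\ge1/3$, taking $A_0=B$ and using only Lemma 2 gives
$$\mathcal R_T=\tilde O\big(d^{\frac{2v}{1+v}}\sqrt{\log(3|\mathcal A|)}\;T^{\frac{1-v}{1+v}}\big).$$

**Remark 2.** For polynomially many actions, Wu et al. [2026] obtained the upper exponent $\frac12+\frac v{1+v}$ and the lower exponent $\frac{2v}{1+v}$. The last bound shows that their lower exponent is exact for $v\ge1/3$.

## 6 Lower Bound

In our hard instances, each mean is a telescoping sum of increasingly accurate noisy approximations. Finer corrections are carried by rarer outcomes. Each rare outcome has a hidden random label, so its effect on a short computation is of second order.

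**Lemma 5.** Let $U$ be a random unitary and $U_0$ a fixed unitary, with $\|U-U_0\|\le\delta$ always and $\|\mathbb EU-U_0\|\le\delta^2$. Consider a procedure that calls the unitary or its inverse $N\le n$ times, with classical adaptive stopping, and outputs $\psi\in[-1,1]$. If $n\delta\le1/4$, then
$$|\mathbb E_U\psi-\mathbb E_{U_0}\psi|\le4n\delta^2\,\mathbb E_UN .$$
Here $U$ is drawn once, and $\mathbb E_U$ includes the average over that draw.

**Theorem 3 (Lower bound).** Let $v\in(0,1]$, $d\ge2$ and $T\ge1$, and let $\mathcal A$ be the Euclidean unit ball. For every learner there is an instance with $\|\theta^*\|\le1$ and $u=1$ on which
$$\mathcal R_T\ge\frac{c}{\log^6(2dT)}\min\Big\{T,\ d^{\kappa(v)}T^{\frac{1-v}{1+v}}\Big\}.$$

**Remark 3.** Since $\mathcal R_T\le2T$, Theorems 2 and 3 match up to logarithms for all $T$ when $v\ge1/2$. For $1/3\le v<1/2$ they match when $T\ge d^{5/2}$, because the leading term is then at least $d^{5/2-3/(2q)}\ge d^2$.

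## 7 Conclusions

We determined the optimal dimension exponent of quantum heavy-tailed SLB for $v\in[1/3,1]$. The rate obtained by estimating each design point with $\sqrt d$ extra accuracy is optimal exactly when $v\ge1/2$. The optimal exponent for $v<1/3$ remains open. Our algorithm uses exponentially large nets, and we do not know whether its regret can be attained efficiently.

## A Useful Lemmas

**Fact 1** [Motlagh and Wiebe, 2024]. Let $R$ be a complex polynomial of degree at most $m$ with $|R|\le1$ on the unit circle. For a unitary $W$, the operator $R(W)$ is the top-left block of a circuit consisting of $m$ controlled applications of $W$ and gates on the control qubit that depend only on $R$.

**Fact 2** [Gilyén et al., 2019b]. For $a\ge1$ and $\varepsilon\in(0,1/2)$, there is an even real polynomial of degree $O(a\log(1/\varepsilon))$ with absolute value at most $1$ on $[-1,1]$. It is at least $1-\varepsilon$ for $|y|\le1/(2a)$ and lies in $[0,\varepsilon]$ for $1/a\le|y|\le1$.

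**Fact 3** [Kiefer and Wolfowitz, 1960]. Every finite $A\subset\mathbb R^d$ supports a distribution whose second-moment matrix $V_G$ satisfies $x^\top V_G^{-1}x\le d$ for all $x\in A$. The inverse is taken on $\operatorname{span}A$.

**Fact 4** [Tropp, 2015, Theorem 5.1.1]. If $S$ is a sum of independent positive semidefinite $n\times n$ matrices of norm at most $R$, then
$$\mathbb E\lambda_{\max}(S)\le2\lambda_{\max}(\mathbb ES)+R\log n,\qquad \mathbb E\lambda_{\min}(S)\ge\tfrac12\lambda_{\min}(\mathbb ES)-R\log n .$$

**Fact 5** (see [Pisier, 1989]).

(a) ($K$-convexity.) Let $F(\xi)$ take values in the unit ball of a norm on $\mathbb R^d$, and let $H=\mathbb E[F(\xi)\xi^\top]$. In that norm, $(\mathbb E\|H\xi\|^2)^{1/2}\le C\log(2d)$.

(b) (Sudakov.) If a finite set $S$ is $r$-separated in Euclidean distance, then $\mathbb E\max_{y\in S}\langle y,\xi\rangle\ge cr\sqrt{\log|S|}$.

**Fact 6** (Gromov's Sobolev inequality; see [Cordero-Erausquin et al., 2004]). Let $P\subset\mathbb R^d$ be a symmetric convex body, and let $h_P(y)=\max_{z\in P}\langle y,z\rangle$. For $f\in W^{1,1}(\mathbb R^d)$,
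$$d\operatorname{vol}(P)^{1/d}\|f\|_{d/(d-1)}\le\int h_P(\nabla f).$$

## B Omitted Proofs of Section 4

**Proof of Theorem 1.** With exact phases, the Fourier measurement has the stated Gaussian law. A sufficiently large and fine finite grid, with the outcome spread uniformly over its cell, approximates this law arbitrarily well at no query cost.

The position law is $\mathcal N(0,I/(4\sigma^2))$. Outside a set of mass $(\delta/8)^2$, every $|\langle z,h_i\rangle|$ is at most $t:=C(\tau/b)\sqrt{\log(2N/\delta)}$. It suffices to implement the phases for such $z$.

Fix an action with reward $X$, and let $M=b^{1-q}$. Put $I_0=[0,1]$ and $I_j=(2^{j-1},\min\{2^j,M\}]$ for $1\le j\le\lceil\log_2M\rceil$. Then
$$\mu_b=\sum_{j,\pm}\pm2^jP_{j,\pm},\qquad P_{j,\pm}=2^{-j}\,\mathbb E\big[|X|\mathbf 1\{\pm X\in I_j\}\big]\le4\cdot2^{-jp}.$$
For each $P=P_{j,\pm}$ we must apply $e^{\mathrm isP}$, where $s$ depends on $z$ and $|s|\le s_0:=2^jt$.

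One query and an ancilla rotation prepare a state $\phi$ with $\|\Pi\phi\|^2=P$ for a known projector $\Pi$. Let $W=(2|\phi\rangle\langle\phi|-I)(I-2\Pi)$. Then $\frac14(2I-W-W^\dagger)\phi=P\phi$. A controlled $W$ costs two ordinary queries, since only the reflections need to be controlled.

Let $R$ have degree at most $m$ and satisfy $|R|\le1$ on $[0,1]$. Apply Fact 1 to $w^mR((2-w-w^{-1})/4)$, then apply $W^{-m}$ and undo the preparation. This uses $O(m)$ queries and returns the workspace to its initial state with amplitude $R(P)$. If $|R(P)-e^{\mathrm isP}|\le\varepsilon'$, it implements the phase with norm error at most $\sqrt{2\varepsilon'}$. Only the oracle-free gates depend on $s$, so they can be controlled by $z$.

It remains to construct $R$. Let $a=\max\{1,\min\{\sqrt{s_0},2^{jp/2}/4\}\}$.

- If $a=1$, put $R_0(y)=y$.
- If $a>1$, then $\sqrt P\le1/(2a)$. Let $R_0(y)$ be $a^2y$ times the polynomial of Fact 2 evaluated at $\sqrt y$, with $\varepsilon\le a^{-2}$.

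In both cases $R_0$ is a polynomial mapping $[0,1]$ into $[-1,1]$, and $|R_0(P)-a^2P|\le\varepsilon$. Compose it with the Taylor polynomial of $y\mapsto e^{\mathrm isy/a^2}$ of degree $O(s_0/a^2+\log(1/\varepsilon))$, and divide by $1+\varepsilon$. The result is bounded by $1$ on $[0,1]$ and has error $O((1+s_0)\varepsilon)$ at $P$. Up to logarithms, its degree is
$$a+s_0/a=O\big(1+\sqrt{tM}+tM^{1-p/2}\big)=O\big(1+(\sqrt{tb}+tb)\,b^{-q/2}\big).$$
Take $\varepsilon$ polynomially small in $b\delta/(2N)$ and sum over the slices. Since $\tau\le1$, the query bound follows. ∎

**Proof of Lemma 1.** Let $b_j=2^jb$ for $0\le j\le J$, where $b_J\in(\Delta/2,\Delta]$. Put $g_j=f_{b_j}-f_{b_{j+1}}$ for $j<J$, and $g_J=f_{b_J}$. Then $f_b=\sum_jg_j$, and $|g_j|\le3b_j$ on $B$ by (1).

Fix $j$, and write $G=\Lambda b_j/\sigma$ and $W=\sum_i\omega_i$. Draw $N=\lceil2n(1+\log n)(1+G)^2\rceil$ independent indices $i_l$ with probabilities $\omega_i/W$. Set $z_l=Wh_{i_l}/(N\omega_{i_l})$. The sum $\sum_lz_lg_j(x_{i_l})$ is unbiased for $\sum_ih_ig_j(x_i)$.

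We have $\|z_l\|\le n\Lambda/N$ and $\sum_l\mathbb Ez_lz_l^\top\preceq(n\Lambda^2/N)I$. Fact 4 gives $\mathbb E\|\sum_lz_lz_l^\top\|\le3n\Lambda^2/N$. By symmetrization and the maximal inequality for Rademacher sums, the expected maximum over $U$ of the absolute sampling error is at most
$$6b_j\sqrt{2\log(2|U|)}\sqrt{3n\Lambda^2/N}\le C\sigma\sqrt{\log(2|U|)} .$$

Evaluate the sampled sum with at most two calls to Theorem 1. Their Gaussian errors obey the same bound. Since $2b_j\|z_l\|/\sigma\le1/(1+G)$, we may take $\tau=1/(1+G)$. The cost is
$$\tilde O\big(n(1+G)^2+n(1+G)^{3/2}b_j^{-q/2}\big).$$
For $q\ge3$ the second term is largest at $j=0$, and the first is at most $n(1+\Lambda\Delta/\sigma)^2$. Sum over $j$, with $\sigma$ replaced by $\sigma/(C(J+1))$. ∎

## C Omitted Proofs of Section 5

**Proof of Lemma 2.** Sample $N=\lceil2d(1+\log d)\rceil$ points from the design in Fact 3. By Fact 4, some realization satisfies $\sum_ix_ix_i^\top\succeq dV_G$. Fix it. Every $x\in A$ then has a representation $x=\sum_i\alpha_i(x)x_i$ with $\|\alpha(x)\|_2\le1$.

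Let $J$ be least with $2^{-J}\le1/(32\sqrt N)$. Put $y_{0,i}=0$. For $1\le j\le J$, let $y_{j,i}$ estimate $\langle x_i,\theta\rangle$ within $2^{-j}\Delta$ whp. Theorem 1, applied to one action with $b=\sigma=2^{-j}\Delta/(C\log(2dT))$, produces it with $\tilde O((2^{-j}\Delta)^{-q/2})$ queries. Compute each entry only when first needed, and store it. For the analysis, draw the whole table in advance and condition on its accuracy.

The sum $\sum_{j=1}^J\sum_i\alpha_i(x)(y_{j,i}-y_{j-1,i})$ is within $\Delta/32$ of $\langle x,\theta\rangle$. For a uniform index $I$, the variable $N\alpha_I(x)(y_{j,I}-y_{j-1,I})$ is unbiased for its $j$-th term and has second moment at most $9N4^{-j}\Delta^2$.

Take the median of $O(k+\log(2dT))$ means, each using $O(J^2N4^{-j})$ samples. Use the same indices for all $x$. Chebyshev's inequality and a union bound give error at most $\Delta/(32J)$ for all $x$ and $j$, whp.

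Level $j$ costs $\tilde O(N\min\{1,k4^{-j}\}2^{jq/2}\Delta^{-q/2})$ queries. For $q\le4$, use $\min\{1,y\}\le y^{q/4}$. For $q>4$, use $2^j=O(\sqrt N)$. ∎

**Proof of Lemma 3.** Write $\nu(y)=\|Yy\|_A$ and $\vartheta=Y^\top\theta$. Conditioning $\xi$ on one direction and applying Jensen's inequality gives $\nu(y)\le\ell\|y\|$. Gaussian concentration then gives $\nu(\xi)=\tilde O(\ell)$ whp.

Choose measurably $\alpha(y)$ with $\sum_x\alpha_x(y)x=Yy$ and $\|\alpha(y)\|_1=\nu(y)$. For any truncation level $b$, define
$$F_b(y)=\sum_x\alpha_x(y)f_b(x)-2b\nu(y),\qquad G_b(y)=F_b(y)-\langle y,\vartheta\rangle .$$
Then
$$-3b\nu(y)\le G_b(y)\le-b\nu(y). \tag{3}$$

A *window* is a pair $(w,s)$ with $\nu(w)\le60\ell$ and $1\le s\le\sqrt2$. It satisfies $\|\nu(w+s\xi)\|_{L_2}\le62\ell$. Its *slope* is
$$\vartheta_b(w,s)=s^{-1}\mathbb E[\xi F_b(w+s\xi)].$$
Call it *$(b,\eta)$-good* if $\|\vartheta_b(w,s)-\vartheta\|\le\eta$. By (3) and Bessel's inequality, $(0,1)$ is $(b,3b\ell)$-good.

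It suffices to find a $(b,\eta)$-good window. Given one, set
$$h_x=s^{-1}\mathbb E[\xi\alpha_x(w+s\xi)],\qquad h_\circ=-2bs^{-1}\mathbb E[\xi\nu(w+s\xi)].$$
The first assertion is then immediate. For the second, let $\hat h_x$ be the unit vector along each nonzero $h_x$. By Cauchy–Schwarz,
$$\sum_x\|h_x\|\le\mathbb E\Big[\nu(w+s\xi)\max_x|\langle\xi,\hat h_x\rangle|\Big]\le C\ell\sqrt{\log(2|A|)} .$$

*Step 1: measuring a slope in a random direction.* Given a window and a fresh $\xi$, we construct an estimate of $\langle\xi,\vartheta_b(w,s)\rangle$ with expected absolute error at most $\eta$. The expectation includes $\xi$.

Bernstein's inequality gives $|R'(0)|\le2r\max_{[-1/2,1/2]}|R|$ for polynomials of degree at most $r$. By Hahn–Banach, there is a signed measure $\lambda$ on $[-\frac12,\frac12]$ of total variation at most $2r$ such that $\int\rho^jd\lambda=\mathbf 1\{j=1\}$ for $0\le j\le r$. Its higher moments have absolute value at most $r2^{-r}$.

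Let $T_\rho g(\xi)=\mathbb E_{\xi'}g(\rho\xi+\sqrt{1-\rho^2}\,\xi')$. This operator multiplies the Hermite component of degree $j$ by $\rho^j$. Apply $s^{-1}\int T_\rho\,d\lambda(\rho)$ to $F_b(w+s\,\cdot)$. The affine part is treated exactly, so by (3) the result is within $186\,b\ell\,r2^{-r}$ of $\langle\xi,\vartheta_b(w,s)\rangle$ in $L_2$. Choose $r=O(\log(2+b\ell/\eta))$ to make this at most $\eta/2$.

For fixed $\xi$, the result is a known number plus a known linear combination of the values $f_b(x)$. The coefficients have $\ell_1$ norm $O(r(\ell+\nu(\xi)))$. Lemma 1 with $n=1$ and $\sigma=\eta/2$ evaluates it, whp at cost
$$\tilde O\big((\ell\Delta/\eta)^2+(1+b\ell/\eta)^{3/2}b^{-q/2}\big). \tag{4}$$

*Step 2: passing to a coarser truncation.* Let $C_0=4200$. Given a $(b',\eta)$-good window, we find a $(b,C_0\eta)$-good window whp. We use $\tilde O(1+(b\ell/\eta)^2)$ measurements from Step 1, at levels $b$ and $b'$ and accuracy $\eta$.

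If $b\ell<200\eta$, return $(0,1)$. Otherwise put
$$m=\lceil(b\ell/\eta)^2\rceil,\qquad \tau=m^{-1/2},\qquad s_t^2=2-t/m,\qquad \Phi_t(w)=\mathbb EG_b(w+s_t\xi).$$
We run a walk from $w_0=0$, stopping at the first time $\zeta$ for which $\nu(w_\zeta)>60\ell$ or $\zeta=m$. For $t<\zeta$, let $e_t=\vartheta_b(w_t,s_t)-\vartheta$. Draw $\xi$. In this direction, measure the level-$b$ slope of $(w_t,s_t)$ and the level-$b'$ slope of the given window. Conditionally on the past, their difference $D$ satisfies
$$\mathbb E|D-\langle\xi,e_t\rangle|\le3\eta. \tag{5}$$
Set $w_{t+1}=w_t+\tau\operatorname{sgn}(D)\xi$, with $\operatorname{sgn}(0)=1$.

The function $\xi\mapsto\Phi_{t+1}(w_t+\tau\xi)$ equals $T_{\tau/s_t}$ applied to $G_b(w_t+s_t\,\cdot)$. Its even part is unaffected by the sign and has mean $\Phi_t(w_t)$. Its odd part is $\tau\langle\xi,e_t\rangle$ plus a remainder of $L_2$ norm at most $186\tau^3b\ell\le\tau\eta$. Using $\operatorname{sgn}(D)y\ge|y|-2|D-y|$ and (5), we obtain
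$$\mathbb E[\Phi_{t+1}(w_{t+1})\mid\text{past}]-\Phi_t(w_t)\ge\tau\big(\tfrac12\|e_t\|-7\eta\big).$$
By (3) and Jensen's inequality, $\Phi_0(0)\ge-5b\ell$ and $\Phi_t(w)\le-b\nu(w)$. Summing up to $\zeta$ gives
$$b\,\mathbb E\nu(w_\zeta)+\frac\tau2\,\mathbb E\sum_{t<\zeta}\|e_t\|\le5b\ell+7\eta\sqrt m\le15b\ell .$$
Thus $\Pr(\zeta<m)\le1/4$. For a uniform $t\in\{0,\dots,m-1\}$, we also have $\mathbb E[\|e_t\|\mathbf 1\{t<\zeta\}]\le30\eta$. So with probability at least $1/2$, both $t<\zeta$ and $\|e_t\|\le120\eta$ hold.

A candidate with $t<\zeta$ can be tested. By (5), a fresh copy of $D$ satisfies
$$\|e_t\|/10-30\eta\le|D|\le3\|e_t\|+30\eta$$
with probability at least $0.8$. Accept if the median of logarithmically many copies of $|D|$ is at most $390\eta$. Whp, the test accepts whenever $\|e_t\|\le120\eta$, and accepts only if $\|e_t\|\le C_0\eta$. Logarithmically many independent walks therefore produce the required window.

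*Step 3: iteration.* Put $b_j=bC_0^{-3j}$, $\eta_j=\eta C_0^{-j}$ and $\Gamma_j=b_j\ell/\eta_j=\Gamma C_0^{-2j}$. Let $J\ge0$ be least with $\Gamma_J\le1/3$. The window $(0,1)$ is $(b_J,\eta_J)$-good. If $J=0$, no queries are needed.

Otherwise apply Step 2 to obtain $(b_j,\eta_j)$-good windows for $j=J-1,\dots,0$. By (4), stage $j$ costs
$$\tilde O\big(\Gamma_j^4\Delta^2/b_j^2+\Gamma_j^{7/2}b_j^{-q/2}\big)=\tilde O\big(C_0^{-2j}\Gamma^4\Delta^2/b^2+C_0^{(3q/2-7)j}\Gamma^{7/2}b^{-q/2}\big).$$
Since $C_0^{2j}<3\Gamma$ for $j<J$, the stated bound follows. ∎

**Proof of Lemma 4.** Work in $\operatorname{span}A$ and put $b=\beta\Delta$. Let $\varepsilon$ be a small inverse polylogarithm of $2d$, fixed below. Start from $V=V_0:=\varepsilon^2V_G$, with $V_G$ from Fact 3. By (1), $\|\theta\|_{V_0}\le\varepsilon\Delta$.

*Building the design.* Repeat the following while $\mathbb E\max_{x\in\pm A}\langle V^{-1/2}x,\xi\rangle>\sqrt k$.

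Let $x(\xi)$ attain the maximum, and put $H=\mathbb E[x(\xi)\xi^\top]$. Then $\operatorname{tr}(V^{-1/2}H)>\sqrt k$. Hence the singular values $s_1\ge s_2\ge\cdots$ of $V^{-1/2}H$ satisfy $ns_n\ge\sqrt k/(1+\log d)$ for some $n$.

Let $Y$ be $V^{1/2}$ times the matrix of the first $n$ left singular vectors. Then $Y^\top V^{-1}Y=I$ and $YY^\top\preceq HH^\top/s_n^2$. Fact 5(a) and Jensen's inequality give
$$(\mathbb E\|Y\xi\|_A^2)^{1/2}\le\ell:=Cn\log^2(2d)/\sqrt k .$$
Apply Lemma 3 with $\eta=\varepsilon\Delta\sqrt{n/d}$. Its output satisfies $\sum_x\|h_x\|\le n\Lambda/2$, where $\Lambda=O(\log^2(2d))$.

The matrix $\sum_{h_x\ne0}h_xh_x^\top/\|h_x\|$ has trace at most $n\Lambda/2$. It therefore has $n'\ge n/2$ eigenvalues that are at most $\Lambda$. Let the columns of $P$ be corresponding orthonormal eigenvectors. Update
$$V\leftarrow V+(YP)(YP)^\top .$$
This multiplies $\det V$ by $2^{n'}$.

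*Termination.* Let $D$ be the sum of the numbers $n'$ so far. Each column $y$ of each $YP$ has $\|y\|_A\le\ell$, so $y^\top V_G^{-1}y\le d\ell^2\le\operatorname{poly}(d)$. Thus
$$2^D=\det(V_0^{-1}V)\le(1+D\operatorname{poly}(d)/\varepsilon^2)^d .$$
The loop ends with $D=O(d\log(2d/\varepsilon))$.

Now let $A'$ be a maximal $C$-separated subset of $A$ in $\|\cdot\|_{V^{-1}}$. For a large constant $C$, Fact 5(b) gives $\log|A'|\le k/2$. Let $\pi(x)$ be a nearest point of $A'$, so that $\|x-\pi(x)\|_{V^{-1}}\le C$.

*Estimation.* Concatenate the matrices $YP$ into $\mathbf Y$, so that $V=V_0+\mathbf Y\mathbf Y^\top$. For each iteration, place the vectors $P^\top h_x$ in that iteration's block of $\mathbb R^D$ and give them weights $\|h_x\|$. The combined family satisfies the hypotheses of Lemma 1 with dimension $D$ and parameter $\Lambda$.

Apply that lemma with $\sigma=\varepsilon\Delta/\sqrt k$, and add the known blocks $P^\top h_\circ$. The result is $z=\mathbf Y^\top\theta+e+Z$, where whp $\|e\|^2\le2\varepsilon^2\Delta^2D/d$. Put $\hat\theta=V^{-1}\mathbf Yz$, or $\hat\theta=0$ if $D=0$. Then
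$$\hat\theta-\theta=-V^{-1}V_0\theta+V^{-1}\mathbf Y(e+Z).$$
For $a=x-\pi(x)$, both $\|V^{-1}a\|_{V_0}$ and $\|\mathbf Y^\top V^{-1}a\|$ are at most $C$. There are at most $e^k$ such vectors, and they are fixed before $Z$ is drawn. Conditionally on a successful design,
$$\mathbb E\max_{x\in A}|\langle x-\pi(x),\hat\theta-\theta\rangle|\le C\varepsilon\Delta\sqrt{\log(2d/\varepsilon)} .$$
Choose $\varepsilon$ to make this at most $\varepsilon_0^2\Delta/2$, and apply Markov's inequality.

*Cost.* Each iteration has $\Gamma^2=\tilde O(\beta^2nd/k)$, so $\sum\Gamma^2=\tilde O(\beta^2d^2/k)$. The calls to Lemma 3 therefore give the second and fourth terms of (2). The call to Lemma 1 gives the first and third. ∎

**Proof of Theorem 2.** *Accuracy.* The net exists by the volume bound, and $\log|A_0|\le2d$. There are at most $I=\lceil\log_2(2d)\rceil$ halvings. Take $\varepsilon_0=1/(16I)$. Telescoping along each chain shows that Step 2 is accurate within $\Delta/8$ on all of $A_0$ with probability at least $3/4$. The median has this accuracy whp.

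The fitted vector then satisfies $|\langle x,\hat\theta-\theta\rangle|\le\Delta/4$ on $A_0$. If $E$ is its maximum error on $B$, the net property gives $E\le\Delta/4+E/2$. Hence $E\le\Delta/2$.

Initially (1) holds because all means lie in $[-1,1]$. By induction, whp (1) holds in every phase, an optimal action survives, and every active action has gap at most $4\Delta$.

*Length of a phase.* We claim that a phase uses $\tilde O(Q\Delta^{-q/2}+d^2\mathbf 1\{q>3\})$ queries.

- For $q\le3$, this is Lemma 2 with $k=2d$.
- For $3<q\le4$, write $m=2d/k\le2d^{1/4}$. Then $\beta=m^{-3/2}$ and $\beta^{-q/2}\le m^3$. The coefficient of $\Delta^{-q/2}$ in (2) is
$$\tilde O\big(m^3\,[\,d+d^{7/4}m^{-3}+d^{7/4}m^{-7/2}\,]\big)=\tilde O(d^{7/4}).$$
The other terms are $\tilde O(d^2)$. Lemma 2 contributes the coefficient $d^{1+3q/16}\le d^{7/4}$.
- For $q>4$, we have $\beta\sqrt k=O(d^a)$, $\beta^2d^2/k\le d^{3a}$ and $\max\{7/4,3q/8\}\le q/2$. The coefficient in (2) is
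$$\tilde O\big(d^{1+q/4-a(q-3)/2}+d^{q/4+aq}\big)=\tilde O(Q).$$
The other terms are $\tilde O(d^2+d^{1+4a})=\tilde O(d^2)$. Lemma 2 contributes the coefficient $d^{1+q/4-a}\le Q$.

*Regret.* Let $\Delta_*=(Q/T)^{2/q}$. Failure events contribute $O(1)$. Summing over dyadic $\Delta\in(\Delta_*,1]$ gives
$$\mathcal R_T\le4T\Delta_*+\sum_\Delta\tilde O\big(Q\Delta^{1-q/2}+\Delta d^2\mathbf 1\{q>3\}\big)+O(1)=\tilde O\big(Q^{2/q}T^{1-2/q}+d^2\mathbf 1\{q>3\}\big).$$
Substituting $Q$ proves the three bounds. For finite $\mathcal A$, the same argument applies with $Q=d(\log(3|\mathcal A|))^{q/4}$ and no additive term. ∎

## D Omitted Proofs of Section 6

**Proof of Lemma 5.** The case $n=0$ is trivial. Defer measurements and arrange the procedure in $n$ query slots. Before slot $i$, a flag records whether an $i$-th call is made, and that flag is never changed. Let $\Pi_i$ be its projector. Put $p_i=\Pr_{U_0}(N\ge i)$ and $S=\sum_i\sqrt{p_i}$.

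Let $E_i$ be the difference between the slot-$i$ operators under $U$ and $U_0$. Then $E_i=\Pi_iE_i\Pi_i$, $\|E_i\|\le\delta$ and $\|\mathbb EE_i\|\le\delta^2$. Telescoping shows that the final states satisfy $\|\Psi-\Psi_0\|\le\delta S$. Telescoping again gives
$$\Psi-\Psi_0=\sum_i\Psi_i+\sum_{i<l}\Psi_{il}.$$
Here $\Psi_i$ uses $E_i$ in slot $i$ and $U_0$ elsewhere. The vector $\Psi_{il}$ uses $E_i$ and $E_l$ in their slots, $U_0$ in the other slots before $l$, and $U$ afterwards.

Thus $\mathbb E\Psi_i$ lies in the range of $\Pi_i$, and $\Psi_{il}$ lies in the range of $\Pi_l$. Both have norm at most $\delta^2\sqrt{p_i}$. The output observable has norm at most one and commutes with the flags. Therefore
$$|\mathbb E_U\psi-\mathbb E_{U_0}\psi|\le\delta^2S^2+2\delta^2\sum_{i\le l}\sqrt{p_ip_l}\le3\delta^2S^2\le3n\delta^2\,\mathbb E_{U_0}N .$$
Applying this to $\psi=N/n$ gives $\mathbb E_UN\ge\frac{13}{16}\mathbb E_{U_0}N$, which completes the proof. ∎

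**Proof of Theorem 3.** Let $L=C\log(2dT)$ with $C$ large, and put
$$\Delta=\min\{1,(d^\gamma/T)^{2/q}\},\qquad J=\lceil\log_2T\rceil,\qquad b_j=2^{-j}\Delta/L^6,\qquad \epsilon=\frac{b_0}{4\sqrt d}.$$
Also put $\pi_j=(L^2b_j)^q$, $\delta_j=4\sqrt{\pi_j}$ and $K_j=2^{-j}\sqrt d$, so that $b_j=4\epsilon K_j$. Then
$$T\delta_j\le L^{-3}d^\gamma2^{-jq/2}\le L^{-3}d\max\{K_j,K_j^{3/2}\}. \tag{6}$$
Indeed, for $2\le q\le3$ we have $d^\gamma2^{-jq/2}=dK_j^{q/2}$. For $q\ge3$ this quantity is at most $d^{7/4}2^{-3j/2}=dK_j^{3/2}$.

*Step 1: the instances.* In this proof $\theta$ denotes the unknown parameter. Draw $\theta\sim\mathcal N(0,\epsilon^2I)$, so that $\Pr(\|\theta\|>b_0)\le1/16$.

Partition the ball into finitely many measurable cells of diameter at most $2^{-J}$. Identify each cell with a representative point $z$. For each cell and level, independently draw a logistic variable $g_{z,j}$ with density $1/(4\cosh^2(g/2))$ and a uniform label $\lambda_{z,j}\in\{1,\dots,M\}$. Here $M$ is large. Set
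$$Y_{z,-1}=0,\qquad Y_{z,j}=\langle z,\theta\rangle+b_jg_{z,j}\quad(0\le j\le J).$$
For an action $x$ in cell $z$, let $D_j=Y_{z,j}-Y_{z,j-1}$ for $0\le j\le J$, and $D_{J+1}=\langle x,\theta\rangle-Y_{z,J}$.

Suppose $\|\theta\|\le b_0$. Call a cell *exceptional* if some $|g_{z,j}|>L/4$. When defining the instance, replace all $g_{z,j}$ by zero in exceptional cells. Then $r_j:=D_j/(Lb_j)\in[-1,1]$.

For $0\le j\le J+1$, let the reward equal $\pm Lb_j/\pi_j$ with probability $\pi_j(1\pm r_j)/2$. Otherwise let it be zero; note that $\sum_j\pi_j\le2L^{-8}$. The mean is $\sum_jD_j=\langle x,\theta\rangle$. The $p$-th absolute moment is $(J+2)L^{-p}\le1$.

To define the oracle, identify $|0\rangle$ with the outcome of reward zero, and put
$$|\phi_j\rangle=\sum_\pm\sqrt{(1\pm r_j)/2}\;|j,\lambda_{z,j},\pm\rangle\,|\pm Lb_j/\pi_j\rangle .$$
Let $R_j$ rotate $|0\rangle$ towards $|\phi_j\rangle$ by the angle $\varphi_j$ with $\sin^2\varphi_j=\pi_j/(1-\sum_{i<j}\pi_i)$, fixing the orthogonal complement of their span. Then $\mathcal O_x=R_{J+1}\cdots R_0$ is a valid reward oracle. Moreover, $\varphi_j\le2\sqrt{\pi_j}$ and $\sum_{i\ge j}\varphi_i\le\delta_j$.

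Averaging over the label gives $\|\mathbb E\phi_j\|=M^{-1/2}$. For large $M$, therefore,
$$\|R_j-I\|\le\varphi_j,\qquad\|\mathbb ER_j-I\|\le\varphi_j^2/2+\varphi_jM^{-1/2}\le\varphi_j^2. \tag{7}$$

*Step 2: an auxiliary experiment.* For every $\theta$, define auxiliary oracles as follows. Keep the original $g_{z,j}$ in all cells, clip each $r_j$ to $[-1,1]$, and omit $R_{J+1}$. These oracles are constant on cells and depend on $\theta$ only through the variables $Y_{z,j}$.

For $\|\theta\|\le b_0$, omitting $R_{J+1}$ changes the law of the actions by at most $T\varphi_{J+1}\le L^{-4}$ in total variation. After that omission, the two experiments agree until an exceptional cell is selected. A cell's variables are independent of the history up to its first selection, so this happens with probability at most $2T(J+1)e^{-L/4}$. The two laws are thus within $1/16$. We now work in the auxiliary experiment.

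Put
$$\tau_j=\tfrac14\min\{1,K_j^{-1/2}\},\qquad n_j=\lfloor\tau_j/\delta_j\rfloor .$$
An observer records all actions. Immediately after the $(n_j+1)$-th selection of cell $z$, it also records $Y_{z,j}$. Let $Z$ be the final record, and let $f_Z$ be the posterior density of $\theta$.

Write $s_{z,j}=\tanh(g_{z,j}/2)$, which has mean zero and absolute value at most one. Given the variables $Y_{z,j}$, the record is independent of $\theta$. Differentiating their density under the integral gives
$$\nabla\log f_Z(\theta)=-\frac{\theta}{\epsilon^2}+\sum_{j=0}^J\frac{S_j}{b_j},\qquad S_j=\sum_zz\,\mathbb E[s_{z,j}\mid\theta,Z]. \tag{8}$$
There are finitely many scores and they are bounded. This justifies the differentiation and shows that $f_Z\in W^{1,1}$.

*Step 3: bounding the posterior gradient.* Define the $Z$-measurable body
$$P=\{y:\|y\|\le2\sqrt d,\ \ |\langle z,y\rangle|\le L\text{ for every selected cell }z\}.$$
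Its standard Gaussian measure is at least $3/4-2Te^{-L^2/2}\ge1/2$, so $\operatorname{vol}(P)\ge1$. Also $h_P(y)\le2\sqrt d\,\|y\|$ for all $y$, and $h_P(z)\le L$ for selected cells.

Fix $j$. For $t\le T$, let $\mathcal F_t$ be generated by $\theta$, the actions $x_1,\dots,x_t$ and the values recorded before round $t$. Let $\mathcal F_{T+1}=\sigma(\theta,Z)$. Let $t(z)$ be the round in which $Y_{z,j}$ is recorded, or $T+1$ if there is none. With $a_z=\mathbb E[s_{z,j}\mid\mathcal F_{t(z)}]$, we have
$$S_j=\sum_za_zz+W_j,\qquad W_j=\sum_{z:\,t(z)\le T}(s_{z,j}-a_z)z .$$

The vector $W_j$ is a sum of martingale differences. At most $m_j:=T/(n_j+1)\le T\delta_j/\tau_j$ of them are nonzero. Each is a selected $z$ times a number in $[-2,2]$. Hence
$$\mathbb Eh_P(W_j)\le\min\{4\sqrt{dm_j},\ 2Lm_j\}. \tag{9}$$

For the other term, $a_z=0$ when cell $z$ is never selected. Moreover, $\mathbb E|a_z|=\mathbb E[s_{z,j}\psi]$, where $\psi=\operatorname{sgn}(a_z)$.

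Condition on $\theta$, on all logistic variables except $g_{z,j}$, and on all labels except $\lambda_{z,i}$ for $i\ge j$. Then $\psi$ is the output of a fixed procedure making at most $n_j$ calls to the oracle $U=R_J\cdots R_0$ of cell $z$. The procedure runs the learner and stops before the query in round $t(z)$. It never reads $Y_{z,j}$.

Put $U_0=R_{j-1}\cdots R_0$, with $U_0=I$ if $j=0$. This unitary does not depend on $g_{z,j}$. For each value of $g_{z,j}$, (7) and independence of the remaining labels give $\|U-U_0\|\le\delta_j$ and $\|\mathbb EU-U_0\|\le\delta_j^2$.

Apply Lemma 5, multiply by $s_{z,j}$, and average. The term involving $\mathbb E_{U_0}\psi$ vanishes because $\mathbb Es_{z,j}=0$. Thus $\mathbb E|a_z|\le4n_j\delta_j^2\,\mathbb EN_z$, where $N_z$ counts the selections of cell $z$. Summing over cells gives
$$\mathbb Eh_P\Big(\sum_za_zz\Big)\le4LT\delta_j\tau_j\le dK_j/L^2 , \tag{10}$$
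where the last step uses (6).

If $K_j\ge1$, (6) gives $m_j\le4dK_j^2/L^3$, and we use the first bound in (9). If $K_j<1$, it gives $m_j\le4dK_j/L^3$, and we use the second. Together with (10), both cases yield $\mathbb Eh_P(S_j)\le9dK_j/L$. Since $J+1\le L$, equation (8) now implies
$$\mathbb E\int h_P(\nabla f_Z)=\mathbb Eh_P(\nabla\log f_Z(\theta))\le\frac{2d}{\epsilon}+\frac{9d}{4\epsilon}\le\frac{5d}{\epsilon}. \tag{11}$$

*Step 4: regret.* By Fact 6 and (11), $\mathbb E\|f_Z\|_{d/(d-1)}\le5/\epsilon$. For a constant $\rho\in(0,1)$ and a round $t$, define
$$H_t=\{y:\|y\|\le b_0,\ \ \|y\|-\langle x_t,y\rangle\le\rho^2b_0/2\}.$$
Let $e$ be a unit vector along $x_t$, chosen arbitrarily if $x_t=0$. Every $y\in H_t$ satisfies $\|y\|^2-\langle e,y\rangle^2\le\rho^2b_0^2$. So $H_t$ lies in a cylinder of length $2b_0$ and radius $\rho b_0$. Since $d\ge2$, this gives $\operatorname{vol}(H_t)^{1/d}\le C\sqrt\rho\,\epsilon$. Hölder's inequality yields
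$$\Pr(\theta\in H_t)\le C\sqrt\rho\,\epsilon\;\mathbb E\|f_Z\|_{d/(d-1)}\le1/4$$
for a sufficiently small constant $\rho$.

Return to the valid instances of Step 1. With probability at least $1-\frac14-\frac1{16}-\frac1{16}>\frac12$, we have $\|\theta\|\le b_0$ and the gap in round $t$ exceeds $\rho^2b_0/2$. Sum over $t$ and average over the instances. Some valid instance has
$$\mathcal R_T\ge\frac{\rho^2Tb_0}{4}=\frac{\rho^2\,T\Delta}{4L^6}.$$
Since $T\Delta=\min\{T,\ d^{\kappa(v)}T^{\frac{1-v}{1+v}}\}$, the theorem follows. ∎
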